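# Patience and the Comparison of Information Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper compares sources of independent signals about a fixed state in discounted problems. There are finitely many states, and likelihood ratios are positive, with finite moments of all orders. Take two sources that identify the state and are not equivalent on any pair of states. The first is more valuable for some discount factor if, and only if, it has a strictly smaller Hellinger transform and strictly larger Kullback–Leibler divergences. The Rényi divergences of order above one, which are indispensable in large samples, only determine a critical level of patience, for which we give a formula. Versions of the criterion hold for menus of sources and for stationary controlled experiments. These comparisons allow an initial learning phase. With geometric discounting from the first period, the ranking of two sources is monotone in patience, and we characterize it by total regret.

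## 1 Introduction

A decision-maker who faces the same problem every day can subscribe to a source that reports often and noisily, or to one that reports rarely and accurately. Which features of the two signal distributions make one subscription better, whatever the problem? And how patient must the decision-maker be?

Renou and Venel (2024) show that $f$ is more valuable than $g$ in all problems with discount factor $\delta=(\delta_t)$ exactly when the mixture $\sum_t\delta_tf^t$ is Blackwell sufficient for the mixture $\sum_t\delta_tg^t$. They call this $\delta$-sufficiency. As they point out, few results are available for comparing mixtures. They solve a two-period Bernoulli case, and show that the ranking need not be monotone in patience. We solve the problem for sources that deliver independent and identically distributed signals. Throughout, there are finitely many states, the sources identify the state, and likelihood ratios are positive with finite moments.

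The answer is in terms of the Hellinger transform
$$H_f(s)=\int\prod_\theta f(x|\theta)^{s_\theta}\,dx,\qquad \sum_\theta s_\theta=1 .$$
Suppose that $f$ and $g$ are not equivalent on any pair of states. Then $f$ is $\delta$-sufficient for $g$ for some $\delta$ if, and only if, $H_f<H_g$ on the simplex minus its vertices and $f$ has strictly larger Kullback–Leibler divergences (Theorem 2). The values of the transform outside the simplex correspond to Rényi divergences of order above one. They can rule out dominance at every sample size. Here, they only set the patience required. We give a formula for a number $\beta^*<1$ with the following property. With geometric discounting at rate $\beta>\beta^*$, the expected payoff from any sufficiently late date onwards is at least as high under $f$, in all problems at once. If $\beta<\beta^*$, this fails from every date.

The criterion survives when information is endogenous. If the decision-maker chooses each period from a menu of sources, the pointwise minimum of their transforms decides the comparison, apart from a boundary case (Theorem 1). If the payoff-relevant decisions themselves select among finite sources through a stationary map, it is enough to compare the sources control by control (Theorem 3).

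The discount factors that these three theorems construct put no weight on an initial learning phase. Theorem 4 treats geometric discounting from the first period. For two single sources, dominance at one rate implies dominance at all higher rates. Barring ties, dominance holds at some rate if, and only if, the ratio of total regrets is uniformly below one.

The closest results are the large-sample theorems of Mu, Pomatto, Strack and Tamuz (2021), Farooq, Fritz, Haapasalo and Tomamichel (2024) and Haapasalo (2026), and the ranking under optimal stopping of Li and Liu (2026). Section 5 discusses them. Our proofs do not use them.

The analysis has limits. It excludes signals that rule out a state, as well as changing states. The length of the learning phase comes from a compactness argument and is not explicit.

## 2 An Introductory Example

There are two states. Each period, the source $f$ reports the state correctly with probability $2/3$. The source $g$ is silent with probability $3/4$, and otherwise reports the state correctly with probability $4/5$.

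There is no $t$ for which $t$ signals from $f$ are sufficient for $t$ signals from $g$. Indeed, $g$ can produce a likelihood ratio of $4^t$, and $f$ cannot exceed $2^t$. Nevertheless, every decision-maker who discounts geometrically at a rate $\beta\ge 9/11$ weakly prefers $f$.

To see this, note that two reports from $f$ agree with probability $5/9$, in which case they are correct with probability $4/5$. Otherwise they cancel. So $g$ is equivalent to receiving two reports from $f$ with probability $9/20$, and none otherwise. Add a period $0$ without information, which does not affect the ranking, and draw a date with probabilities $(1-\beta)\beta^t$. Under $f$, the number of reports at that date is at least $j$ with probability $\beta^j$. Under $g$, it is even, and at least $2j$ with probability $\big(9\beta/(20-11\beta)\big)^j$. The first number stochastically dominates the second when $9\beta/(20-11\beta)\le\beta^2$, that is, when $\beta\ge9/11$.

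The extreme beliefs that $g$ occasionally produces early are thus matched by beliefs that $f$ produces later. This works if late periods carry enough weight. The counting argument is special to the example, but we shall see that the phenomenon is general, and that $9/11$ is the exact threshold.

## 3 Formulation of the Problem

### 3.1 The Problem

The state belongs to a finite set $\Theta$ with $m\ge2$ elements.

**Sources.** A source $f$ is a family of strictly positive probability densities $f(\cdot|\theta)$ with respect to a $\sigma$-finite measure on a standard Borel space. We assume that $H_f(s)<\infty$ for all $s\in\mathbb R^\Theta$ with $\sum_\theta s_\theta=1$. This covers finite signal sets, in which case we call the source *finite*, as well as Poisson signals and Gaussian signals with a common covariance. We write
$$\mathrm{KL}_f(i,j)=\int f(x|i)\log\frac{f(x|i)}{f(x|j)}\,dx .$$

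**Menus.** A menu $F$ is a finite set of sources. We always assume that it *identifies the state*: for any two states, some source in $F$ has different distributions in these states. A single source is a menu with one element.

**Discounted problems.** A decision problem consists of a finite set $A$, a payoff $u:A\times\Theta\to\mathbb R$ and a full-support prior. In period $t=1,2,\dots$, the decision-maker picks a source in the menu as a function of the history, observes a conditionally independent draw from it, and chooses $a_t\in A$. He maximizes the expectation of $\sum_t\delta_tu(a_t,\theta)$, where the discount factor $\delta$ is a probability distribution on $\{1,2,\dots\}$. He learns about the state only through the signals.

**Discount factors.** For $n\ge1$ and $\beta\in(0,1)$, let
$$\delta^{n,\beta}_t=(1-\beta)\beta^{t-n}\ \text{ if }t\ge n,\qquad \delta_t^{n,\beta}=0\ \text{ if }t<n .$$
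Thus $\delta^{1,\beta}$ is geometric discounting, and $\delta^{n,\beta}$ evaluates, ex ante, the payoff from date $n$ onwards.

**Definition 1.** The menu $F$ is *more valuable* than the menu $G$ for the discount factor $\delta$, written $F\succeq_\delta G$, if the optimal expected payoff is at least as high with $F$ as with $G$ in every decision problem.

For single sources, this is $\delta$-sufficiency, by the theorem of Blackwell (1951, 1953) applied to the mixtures.

### 3.2 Comparing Sources in Large Samples: A Brief Review

Let $e_i$ be the unit vectors of $\mathbb R^\Theta$, and define
$$S=\Delta(\Theta)\setminus\{e_i:i\in\Theta\},\qquad O=\Big\{s:\sum_\theta s_\theta=1,\ s_i>1\text{ for some }i,\ s_j\le0\text{ for all }j\ne i\Big\}.$$
The function $p\mapsto\prod_\theta p_\theta^{s_\theta}$ is concave for $s\in S$ and convex for $s\in O$. Hence, if $t$ draws from $f$ are sufficient for $t$ draws from $g$, then $H_f\le H_g$ on $S$ and $H_f\ge H_g$ on $O$. Conversely, with bounded likelihood ratios, sufficiency holds for all large $t$ if these inequalities are strict, together with their normalized limits at the vertices and at infinity. This is due to Mu et al. (2021) for two states, Farooq et al. (2024) for finite sources, and Haapasalo (2026) for general signal spaces.

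## 4 Comparison of Sources in Discounted Problems

### 4.1 The Hellinger Criterion

For $s\in S$, let $H_F(s)=\min_{f\in F}H_f(s)$. This is less than one because $F$ identifies the state. Define
$$h(F,G)=\sup_{s\in S}\frac{1-H_G(s)}{1-H_F(s)} .$$

**Theorem 1.** *Let $F$ and $G$ be menus.*

*(i) If $F\succeq_\delta G$ for some discount factor $\delta$, then $h(F,G)\le1$.*

*(ii) If $h(F,G)<1$, there exist $\bar n$ and $\bar\beta<1$ such that $F\succeq_\delta G$ for $\delta=\delta^{n,\beta}$, for all $n\ge\bar n$ and all $\beta\in[\bar\beta,1)$.*

The thresholds do not depend on the decision problem. No source in $F$ needs to dominate any source in $G$, since different sources may attain the minimum at different $s$.

The number $h$ measures the trade-off between speed and accuracy. If each draw from $F$ is delivered only with probability $\rho$, then $1-H_F$ is multiplied by $\rho$. The slowed menu is therefore more valuable than $G$ for some discount factor if $\rho>h(F,G)$, and for none if $\rho<h(F,G)$.

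The proof of (ii) has two steps. We first show that a slowed version of $F$ keeps up with $G$ forever, provided it receives a head start of a random number of draws. This number is unbounded, with a geometric tail. The tail is what removes the conditions on $O$. We then show that a patient decision-maker gains more from running $F$ at full speed during the learning phase than from the head start.

For single sources, we obtain an exact criterion and the exact level of patience. Say that $f$ and $g$ are *tied* if $H_f=H_g$ on some edge $[e_i,e_j]$ of the simplex. This means that they are equivalent experiments on the pair of states $\{i,j\}$. Define
$$\beta^*(f,g)=\sup\Big\{\frac1{H_f(s)}:\ s\in O,\ H_f(s)\le H_g(s)\Big\},\qquad\sup\emptyset=0 .$$

**Theorem 2.** *Let $f$ and $g$ be single sources that are not tied. The following statements are equivalent:*

1. *$f\succeq_\delta g$ for some discount factor $\delta$.*
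2. *$h(f,g)<1$.*
3. *$H_f(s)<H_g(s)$ for all $s\in S$, and $\mathrm{KL}_f(i,j)>\mathrm{KL}_g(i,j)$ for all $i\ne j$.*

*When they hold, $\beta^*=\beta^*(f,g)$ is less than one, and:*

*(a) For each $\beta\in(\beta^*,1)$, there exists $\bar n$ such that $f\succeq_\delta g$ whenever $\delta_t=0$ for $t<\bar n$ and $\delta_{t+1}\ge\beta\delta_t$ for all $t$.*

*(b) If $f\succeq_\delta g$, then $\limsup_t\delta_t^{1/t}\ge\beta^*$.*

Part (a) covers the late tails of any discount factor with $\delta_{t+1}/\delta_t\to1$, such as $\delta_t\propto t^{-2}$. Part (b) shows that no finite horizon works when $\beta^*>0$.

**Introductory Example Revisited.** We have $H_g=1+\frac9{20}(H_f^2-1)$. On $O$, the transform $H_f$ takes all values in $(1,\infty)$, and $H_f\le H_g$ if and only if $H_f\ge11/9$. Hence $\beta^*=9/11$, and the bound of Section 2 is sharp.

### 4.2 A First Application: Speed versus Accuracy

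There are two states. The source $f$ reports with probability $\lambda>0$, and its report is correct with probability $p$. The source $g$ has parameters $\lambda'>0$ and $p'$, with $1/2<p<p'<1$.

**Proposition 1.** *The noisy source $f$ is more valuable than $g$ for some discount factor if, and only if,*
$$\lambda(2p-1)\log\frac p{1-p}>\lambda'(2p'-1)\log\frac{p'}{1-p'} .$$
*The accurate source $g$ is more valuable than $f$ for some discount factor if, and only if,*
$$\lambda'\Big(1-2\sqrt{p'(1-p')}\Big)>\lambda\Big(1-2\sqrt{p(1-p)}\Big).$$

**Proof.** Let $a=\frac12\log\frac p{1-p}$, and define $a'$ similarly. Then
$$1-H_f(x,1-x)=\frac{2\lambda\sinh(xa)\sinh((1-x)a)}{\cosh a}.$$
The second derivative of $\log[\sinh(xa')/\sinh(xa)]$ is $a^2/\sinh^2(xa)-a'^2/\sinh^2(xa')$, which is positive. So $(1-H_g)/(1-H_f)$ is strictly log-convex in $x$ and symmetric about $1/2$. In particular, the sources are not tied. The supremum of the ratio is its limit at $0$, which is the ratio of the Kullback–Leibler divergences. Its minimum is at $1/2$. Apply Theorem 2 in each direction. ∎

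With $\lambda=1$, $p=2/3$ and $p'=4/5$, the noisy source wins if $\lambda'<5/18\approx0.278$, and the accurate source wins if $\lambda'>5-10\sqrt2/3\approx0.286$. Only a narrow interval is left unranked. With a finite horizon, by contrast, the noisy source never wins, however small $\lambda'$ is.

### 4.3 A Second Application: Gaussian Sources

Let $f(\cdot|\theta)$ be Gaussian with a nonsingular covariance that does not depend on $\theta$. Let $d_{ij}>0$ be the Mahalanobis distance between the means in states $i$ and $j$. Define $g$ and $d'_{ij}$ in the same way, possibly in another dimension. Since
$$\log H_f(s)=-\tfrac12\sum_{i<j}s_is_jd_{ij}^2\qquad\text{and}\qquad\mathrm{KL}_f(i,j)=\tfrac12d_{ij}^2,$$
Theorem 2 gives the following.

**Corollary 1.** *Suppose that $d_{ij}\ne d'_{ij}$ for all $i\ne j$. Then $f\succeq_\delta g$ for some $\delta$ if, and only if, $d_{ij}>d'_{ij}$ for all $i\ne j$.*

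For instance, let $f$ have unit variance and means $0,1,-1$. Let $g$ have identity covariance and means at the vertices of an equilateral triangle of side $\varepsilon<1$. The corollary applies. Yet at $s=(1+2a,-a,-a)$ we have $\log H_f=a$ and $\log H_g=\varepsilon^2(2a+3a^2)/2$. So $\beta^*>0$, and $f$ is sufficient for $g$ at no sample size.

### 4.4 Controlling Information

With a menu, the choice of source is separate from the decision. In the controlled problems of Renou and Venel (2024), one decision determines both the payoff and the next signal, as when a price affects both profit and what is learned about demand.

Let $K$ be a finite set of controls. A *stationary controlled experiment* is a family $f=(f_k)_{k\in K}$ of finite sources, each of which identifies the state. A decision problem now also includes a map $\kappa:A\to\Delta(K)$. After the decision $a_{t-1}$, a control $k$ is drawn from $\kappa(a_{t-1})$ and observed, and the signal of period $t$ is drawn from $f_k$. The initial decision $a_0$ carries no payoff. We write $f\succeq_\delta g$ if $f$ yields at least as much as $g$ in all such problems.

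**Theorem 3.** *Let $f$ and $g$ be stationary controlled experiments such that $f_k$ and $g_k$ are not tied, for any $k$. The following statements are equivalent:*

1. *$f\succeq_\delta g$ for some discount factor $\delta$.*
2. *There exist $\bar n$ and $\bar\beta<1$ such that $f\succeq_\delta g$ for $\delta=\delta^{n,\beta}$, for all $n\ge\bar n$ and all $\beta\in[\bar\beta,1)$.*
3. *$h(f_k,g_k)<1$ for all $k\in K$.*

The characterization of Renou and Venel asks for a fixed point for every test kernel. Theorem 3 asks for one inequality per control. It concerns a narrower class of problems, however: their control maps may also depend on time and on past controls.

### 4.5 Discounting from the First Period

We now remove the learning phase. The *total regret* of a menu in a decision problem is
$$R(F)=\lim_{n\to\infty}\ \min\ \mathbb E\sum_{t=0}^{n-1}\Big[\max_au(a,\theta)-u(a_t,\theta)\Big],$$
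where the minimum is over strategies, and $a_0$ is chosen before any signal. It is finite, because error probabilities can be made to decay exponentially. It is positive unless some decision is optimal in all states. Let $r(F,G)$ be the supremum of $R(F)/R(G)$ over the problems with positive regret. We write $\succeq_\beta$ for $\succeq_{\delta^{1,\beta}}$.

**Theorem 4.** *(i) For all menus, $h(F,G)\le r(F,G)$. If $r(F,G)<1$, then $F\succeq_\beta G$ for all $\beta$ close enough to one. If $F\succeq_\beta G$ along a sequence $\beta\to1$, then $r(F,G)\le1$.*

*(ii) For single sources, $f\succeq_\beta g$ implies $f\succeq_{\beta'}g$ for all $\beta'\in(\beta,1)$. If $f$ and $g$ are not tied, then $f\succeq_\beta g$ for some $\beta$ if, and only if, $r(f,g)<1$.*

In a fixed problem, lower total regret clearly gives a higher payoff for $\beta$ near one. The content of (i) is that one threshold serves all problems. The monotonicity in (ii) shows that the reversals in Example 2 of Renou and Venel cannot occur with our sources under infinite-horizon geometric discounting.

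The two criteria differ. Take $\lambda=1$, $p=2/3$, $\lambda'=3/10$ and $p'=4/5$ in Section 4.2, so that $h(g,f)<1$. Consider guessing the state under a uniform prior. The number of correct reports minus the number of incorrect ones is a random walk. It spends $((1-p)/p)^j/(\lambda(2p-1))$ periods on average at $-j\le0$, so the total regret is $1/(2\lambda(2p-1)^2)$. This gives $R(f)=9/2<125/27=R(g)$. The learning phase in Theorems 1–3 therefore cannot be dropped.

## 5 Related Literature and Discussion

Greenshtein (1996) compares experiments in general sequential problems. Renou and Venel (2024) and Whitmeyer and Williams (2024) reduce uncontrolled discounted problems to a comparison of mixtures. Their results hold for arbitrary signal processes and a given discount factor. We restrict the processes, and obtain conditions on the one-period distributions.

The ordering of experiments by Hellinger transforms is classical (Torgersen, 1970, 1991). It is necessary for Blackwell sufficiency but not sufficient, even in large samples. Theorem 2 gives its strict version a decision-theoretic meaning. The functions in Lemma 2 below correspond to the homomorphisms and derivations with real values that Farooq et al. (2024) classify algebraically. Their conditions at infinity play no role here, which is why we can allow unbounded likelihood ratios.

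Moscarini and Smith (2002) rank experiments by Chernoff information, with a sample size that may depend on the problem. Chernoff (1959) and Hayashi (2009) study the adaptive choice of experiments for hypothesis testing. Li and Liu (2026) let the decision-maker choose when to stop, and show that Kullback–Leibler divergences alone generically determine the ranking. Their sample size responds to the signals, whereas the random date implicit in discounting does not. Our criterion lies between theirs and the large-sample criterion.

The proofs borrow several ideas. The head start is a catalyst in the sense of Jonathan and Plenio (1999). That independent noise with heavy enough tails can weaken the conditions for a stochastic order is the insight of Pomatto, Strack and Tamuz (2020). The martingale in Lemma 3 is modeled on the proof of the Choquet–Deny theorem by Doob, Snell and Williamson (1960), and on the conditioning arguments of Montanari (2008) and Raghavendra and Tan (2012). Lemma 1(a) and its proof follow Farooq et al. (2024, Lemma 12).

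We leave open the boundary cases $h=1$ and $r=1$ for menus and tied sources, and the case $\beta=\beta^*$ in Theorem 2(a).

## Appendix: Proofs

### A.1 Preliminaries

We use unnormalized beliefs $p\in\mathbb R^\Theta_{++}$. Write $\xi p$ for the coordinatewise product, $p^s=\prod_ip_i^{s_i}$, $\|p\|=\max_ip_i$ and $\omega(p)=\max_ip_i/\min_ip_i$. Let $\mathcal C$ be the cone of convex functions that are homogeneous of degree one and satisfy
$$|w(p)|\le c\,\|p\|\,\omega(p)^a\tag{1}$$
for some $c,a\ge0$. Let $\mathcal C_0$ be the subcone with $a=0$. Inequalities between functions are pointwise.

Let $\tau_\xi w(p)=w(\xi p)$. We identify a source with the operator
$$fw(p)=\int w\big(f(x|\cdot)\,p\big)\,dx .$$
These operators are linear and monotone, and preserve $\mathcal C$ and $\mathcal C_0$ by the moment assumption. They commute with each other and with every $\tau_\xi$, and they fix linear functions. Moreover, $fp^s=H_f(s)p^s$, and $fw\ge w$ on $\mathcal C$ by Jensen's inequality. The operator $T_Fw=\max_{f\in F}fw$ is monotone and sublinear. It preserves both cones, and commutes with $\tau_\xi$ and with the addition of linear functions. For any such operator $T$, we put $T_\rho=(1-\rho)I+\rho T$.

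A decision problem has the value function $v(p)=\max_a\sum_\theta p_\theta u(a,\theta)$. We absorb the prior into $u$, and evaluate at $p=\mathbf 1$. By dynamic programming, the value of $F$ for $\delta^{n,\beta}$ is $T_F^nW_F(\mathbf 1)$, where $W_F\in\mathcal C_0$ is the unique solution of
$$W_F=(1-\beta)v+\beta T_FW_F .\tag{2}$$
The right side is a monotone contraction, so any $W\in\mathcal C_0$ with $W\ge(1-\beta)v+\beta T_FW$ satisfies $W\ge W_F$.

For a rule $\sigma$ for sampling from $F$, let $E^\sigma_tw$ be the integral, over histories of length $t$, of $w$ at the likelihood vector of the history. This is a positive linear functional. For $w\in\mathcal C$,
$$w(\mathbf 1)\le E^\sigma_tw\le E^\sigma_{t+1}w\le E_t^\sigma T_Fw,\qquad\max_\sigma E_t^\sigma w=T_F^tw(\mathbf 1).$$

Finally, let $\gamma$ be a probability on $\Theta\setminus\{i\}$, and put $\mathrm{KL}_f(i,\gamma)=\sum_j\gamma_j\mathrm{KL}_f(i,j)$. The map $a\mapsto H_f(e_i+a(e_i-\gamma))$ is the moment generating function, in state $i$, of $\sum_j\gamma_j\log[f(x|i)/f(x|j)]$. Hence it is at least $\exp(a\,\mathrm{KL}_f(i,\gamma))$, and
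$$H_f\big(e_i+a(e_i-\gamma)\big)=1+a\,\mathrm{KL}_f(i,\gamma)+O(a^2)\tag{3}$$
as $a\to0$, uniformly in $\gamma$. Positive $a$ parametrize the set $O$. Small negative $a$ parametrize $S$ near $e_i$.

**Lemma 1.** *Let $q$ be a source with $H_q((e_i+e_j)/2)\le\eta<1$ for all $i\ne j$.*

*(a) For every finite source $\mu$, there is an integer $d$, depending only on $\mu$ and $\eta$, such that $\mu w\le q^dw$ for all $w\in\mathcal C$.*

*(b) Fix $c>1$. The nonnegative $w\in\mathcal C$ with $q^tw(\mathbf 1)\le c^t$ for all $t\ge1$ satisfy (1) with common constants.*

**Proof.** Let $P_{\theta i}$ be the probability, in state $\theta$, that the maximum likelihood estimate from $t$ draws of $q$ is $i$. The off-diagonal entries are at most $\eta^t$, so $\|P-I\|\le2m\eta^t$ in the operator norm. Suppose that $4m\eta^t\omega(p)\le1$. Then $\|P^{-1}-I\|\le4m\eta^t$, so $y=P^{-1}p$ satisfies $0\le y_i\le2\|p\|$. The columns $P_i$ are strictly positive. Convexity and homogeneity give
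$$w(p)\le\sum_iy_iw(P_i),\qquad\sum_iw(P_i)\le q^tw(\mathbf 1).$$

For (a), take $t$ so large that this applies to each likelihood vector of $\mu$, and sum over these vectors. They sum to $\mathbf 1$, and $P^{-1}\mathbf 1=\mathbf 1$. Thus $\mu w(\mathbf 1)\le q^tw(\mathbf 1)$. Apply this to each $\tau_pw$.

For (b), take the least $t$ with $4m\eta^t\omega(p)\le1$. Then $w(p)\le2\|p\|c^t$, and $t$ is at most a constant times $1+\log\omega(p)$. ∎

Locally bounded families of convex functions are equicontinuous. Together with dominated convergence, this shows that the set in (b) is compact for locally uniform convergence, and that all sources, all operators $T_F$ and their iterates are continuous on it.

**Lemma 2.** *Let $w\in\mathcal C$ be nonlinear. Suppose that $\tau_\xi w-\chi(\xi)w$ is linear for every $\xi$, where $\chi$ is positive and continuous. Up to a positive factor and the addition of a linear function, $w$ is one of*
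$$-p^s\ \ (s\in S),\qquad p^s\ \ (s\in O),\qquad p_i\sum_j\gamma_j\log\frac{p_i}{p_j}\ \ \big(\gamma\in\Delta(\Theta\setminus\{i\})\big).$$

**Proof.** As $w$ is nonlinear, $\chi$ is multiplicative and homogeneous of degree one. So $\chi(\xi)=\xi^s$ with $\sum_is_i=1$. Write $(\tau_\xi-\xi^s)w=\sum_j\lambda_j(\xi)p_j$. Since the operators $\tau_\xi-\xi^s$ commute,
$$\lambda_j(\xi)(\zeta_j-\zeta^s)=\lambda_j(\zeta)(\xi_j-\xi^s)\quad\text{for all }\xi,\zeta .$$
If $s\ne e_j$, this gives $\lambda_j(\xi)=c_j(\xi_j-\xi^s)$ for a constant $c_j$. Subtracting $c_jp_j$ from $w$ makes $\lambda_j$ vanish.

If $s$ is not a vertex, we obtain $w(p)=w(\mathbf 1)p^s$. The Hessian of $p^s$ at $\mathbf 1$ is $ss^\top-\operatorname{diag}(s)$. If $w(\mathbf 1)<0$, its diagonal must be nonpositive, so $s\in S$. If $w(\mathbf 1)>0$, it must be positive semidefinite. Two positive coordinates $s_i,s_j$ are then impossible, as one sees by testing a vector supported on $\{i,j\}$ and orthogonal to $s$. So $s\in O$.

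If $s=e_i$, then $\psi=w/p_i$ satisfies $\psi(\xi p)-\psi(p)=\psi(\xi)-\psi(\mathbf 1)$. Being continuous and homogeneous of degree zero, it equals $\psi(\mathbf 1)+\sum_{j\ne i}\gamma_j\log(p_i/p_j)$. Convexity of $w$ in $p_j$ gives $\gamma_j\ge0$. ∎

### A.2 The Head Start

Assume that $h=h(F,G)<1$. Write $T=T_F$. Let $q=|F|^{-1}\sum_{f\in F}f$ be the source that draws from a randomly chosen, observed member of $F$. It distinguishes all pairs of states, and $q\le T$. Call $b>1$ *admissible* if
$$\max_{f\in F}H_f(s)>\max_{g\in G}H_g(s)\quad\text{for all }s\in O\text{ with }H_q(s)\le b .$$

Admissible numbers exist. Indeed, letting $a\uparrow0$ in (3) gives
$$\max_{g\in G}\mathrm{KL}_g(i,\gamma)\le h\,\max_{f\in F}\mathrm{KL}_f(i,\gamma),\tag{4}$$
and the last maximum is at least $c_0=\min_{i\ne j}\mathrm{KL}_q(i,j)>0$. By (3) again, the required strict inequality holds for $0<a\le a_0$, for some $a_0>0$. For $a>a_0$, we have $H_q>e^{a_0c_0}$. So $b=e^{a_0c_0}$ is admissible.

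Let $\mu$ be the finite source whose likelihood vectors $\xi_z$ are $\mathbf 1$, $\mathbf 1+e_i$ and $\mathbf 1+2e_i$ $(i\in\Theta)$, all divided by $2m+4$. Write $\tau_z$ for $\tau_{\xi_z}$, so that $\mu=\sum_z\tau_z$. These vectors and the positive scalars generate a dense subgroup of $\mathbb R_{++}^\Theta$, because $\log2/\log3$ is irrational.

**Lemma 3.** *Let $b$ be admissible, and put $B=(1-1/b)\sum_{l\ge0}b^{-l}q^l$. There exist $\rho\in(0,1)$ and an integer $M$ such that $C=\mu^MB$ satisfies*
$$T_GCv\le CT_\rho v\quad\text{for all }v\in\mathcal C_0 .\tag{5}$$
*The same holds for every larger $\rho\le1$. Moreover, there is a random integer $L\ge0$, with $\mathbb Ez^L<\infty$ for $1<z<b$, such that*
$$v\le Cv\le\mathbb E\,q^Lv\le\mathbb E\,T^Lv\quad\text{for all }v\in\mathcal C_0.\tag{6}$$

**Proof.** For any $M$, (6) follows from Lemma 1(a), with $L$ equal to $dM$ plus a geometric variable. Also, $T_\rho v$ increases with $\rho$. It remains to prove (5).

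*Step 1: a compact set.* Let
$$\mathcal K=\{w\in\mathcal C:\ bw-qw\text{ is convex}\},\qquad\nu(w)=qw(\mathbf 1)-w(\mathbf 1).$$
The cone $\mathcal K$ is stable under $q$, $\mu$ and every $\tau_\xi$. The functional $\nu$ is linear, vanishes on linear functions, and is nonnegative on $\mathcal C$. For $w\in\mathcal K$, we therefore have $\nu(qw)\le b\,\nu(w)$. Iterating and summing,
$$q^tw(\mathbf 1)-w(\mathbf 1)\le tb^t\nu(w).$$

Subtract from $w$ a supporting linear function at $\mathbf 1$, so that $w\ge0=w(\mathbf 1)$. If $\nu(w)=0$, Lemma 1(b) applies to all multiples of $w$, so $w=0$. Thus $\nu$ is positive on the nonlinear elements of $\mathcal K$. From now on, we identify functions that differ by a linear function, and write $\overline w=w/\nu(w)$. By Lemma 1(b), the convex set $\mathcal K_1=\{w\in\mathcal K:\nu(w)=1\}$ is compact and metrizable in the quotient topology.

Fix a continuous, strictly convex $\Phi:\mathcal K_1\to[0,1]$. One can take $\sum_{k\ge1}2^{-k}\varphi_k^2$, where the $\varphi_k$ are continuous linear functionals that separate points and are bounded by one on $\mathcal K_1$. For $w\in\mathcal K_1$, set
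$$J(w)=\sum_z\frac{\nu(\tau_zw)}{\nu(\mu w)}\,\Phi(\overline{\tau_zw})-\Phi(\overline{\mu w}).$$
The point $\overline{\mu w}$ is the average of the points $\overline{\tau_zw}$ with these positive weights. So $J$ is nonnegative. It is also continuous.

*Step 2: the zeros of $J$.* If $J(w)=0$, all the $\overline{\tau_zw}$ coincide. One of them is $w$. The set of $\xi$ with $\overline{\tau_\xi w}=w$ is a closed subgroup that contains the $\xi_z$ and the scalars, so it is the whole group. Hence $w$ is one of the functions of Lemma 2.

In each case, $Tw(\mathbf 1)>T_Gw(\mathbf 1)$. For $-p^s$, this says that $H_F(s)<H_G(s)$. For the logarithms, it follows from (4). For $p^s$ with $s\in O$, convexity of $bp^s-qp^s$ forces $H_q(s)\le b$, and admissibility applies.

The set $\{J=0\}$ is compact. We can therefore choose $\rho<1$ such that, for each $g\in G$, the sublinear functional
$$\Gamma_g(w)=T_\rho w(\mathbf 1)-gw(\mathbf 1)$$
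is positive on it. On this set, $\overline{\mu w}=w$. By compactness of $\mathcal K_1$, there are $\varepsilon,c>0$ such that
$$\Gamma_g(\overline{\mu w})\ge\varepsilon-cJ(w)\quad\text{for all }w\in\mathcal K_1,\ g\in G.\tag{7}$$
Fix an integer $M\ge c/\varepsilon$.

*Step 3: a martingale.* Let $w\in\mathcal K$ be nonlinear. Draw $(z_1,\dots,z_M)$ with probability $\nu(\tau_{z_1}\cdots\tau_{z_M}w)/\nu(\mu^Mw)$, and define
$$X_t=\overline{\mu^{M-t}\tau_{z_1}\cdots\tau_{z_t}w}\quad(t\le M),\qquad Y_t=\overline{\mu^{M-t-1}\tau_{z_1}\cdots\tau_{z_t}w}\quad(t<M).$$
Then $X_t=\overline{\mu Y_t}$. Given $z_1,\dots,z_t$, we have $X_{t+1}=\overline{\tau_zY_t}$ with probability $\nu(\tau_zY_t)/\nu(\mu Y_t)$. So $(X_t)$ is a martingale in $\mathcal K_1$, and
$$\sum_{t=0}^{M-1}\mathbb EJ(Y_t)=\mathbb E\Phi(X_M)-\Phi(X_0)\le1 .$$
Some $t$ has $\mathbb EJ(Y_t)\le1/M$. Convexity of $\Gamma_g$ and (7) then give $\mathbb E\Gamma_g(X_M)\ge\mathbb E\Gamma_g(X_t)\ge0$. Multiplying by $\nu(\mu^Mw)$,
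$$\mu^MT_\rho w(\mathbf 1)\ge\mu^Mgw(\mathbf 1).$$
This also holds for linear $w$. Applying it to each $\tau_pw$ yields $\mu^MT_\rho w\ge\mu^Mgw$ for all $w\in\mathcal K$.

*Step 4: conclusion.* If $v\in\mathcal C_0$, then $bBv-qBv=(b-1)v$, so $Bv\in\mathcal K$. Since $B$ is monotone and commutes with sources, $T_\rho Bv\le BT_\rho v$. Therefore
$$gCv=\mu^MgBv\le\mu^MT_\rho Bv\le CT_\rho v .$$
Take the maximum over $g\in G$. ∎

The next lemma removes the head start.

**Lemma 4.** *Let $T$ be the maximum of finitely many sources. Let $W\in\mathcal C_0$ satisfy*
$$T^yW\le W+c_y(TW-W)\quad\text{for all }y\ge1,\tag{8}$$
*with $c_y\ge0$. Let $n\ge1$, and let $N\ge0$ be a random integer with $\mathbb E[c_N1_{N\ge n}]\le1$. Then $\mathbb E\,T^NW(\mathbf 1)\le T^nW(\mathbf 1)$. If $T$ is a single source, the condition $\mathbb E[c_{N-n+1}1_{N\ge n}]\le1$ also suffices.*

**Proof.** Put $w_x=T^xW(\mathbf 1)$, a nondecreasing sequence. Choose $\sigma$ with $E^\sigma_{n-1}W=w_{n-1}$. For $x\ge n$,
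$$w_x\le E^\sigma_{n-1}T^xW\le w_{n-1}+c_x\big(E^\sigma_{n-1}TW-w_{n-1}\big)\le w_{n-1}+c_x(w_n-w_{n-1}).$$
If $T$ is a single source, apply the linear operator $T^{n-1}$ to (8) with $y=x-n+1$. This gives the same bound with $c_{x-n+1}$. For $x<n$, we have $w_x\le w_{n-1}$. Take expectations. ∎

### A.3 Proof of Theorem 1

(i) Let $\phi(z)=\sum_t\delta_tz^t$, which is strictly increasing on $[0,1]$. Fix $s\in S$. On the closed simplex, $-p^s$ is a uniform limit of value functions of decision problems, so the ranking extends to it. Every sampling rule has $E^\sigma_tp^s\ge H_F(s)^t$, with equality if it repeats a minimizing source. The value of $F$ is thus $-\phi(H_F(s))$, and likewise for $G$. Hence $H_F(s)\le H_G(s)$.

(ii) Take $b,\rho,C,L$ from Lemma 3. Fix a decision problem, and write $W=W_F$. By (2), (5) and (6),
$$CW\ge(1-\beta)v+\beta T_GCW,$$
so $W_G\le CW$. Let $N_n$ be the sum of $L$ and an independent binomial variable with parameters $(n,\rho)$. By sublinearity, $T_\rho^nW\le\sum_j\binom nj\rho^j(1-\rho)^{n-j}T^jW$. Iterating (5) and using (6),
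$$T_G^nW_G\le T_G^nCW\le CT_\rho^nW\le\mathbb E\,T^{N_n}W.\tag{9}$$

We next verify (8). Since $T(w+w')\ge Tw+w'$ on $\mathcal C$, induction on (2) gives $W\ge(1-\beta^y)v+\beta^yT^yW$. Also, (2) gives $TW-W=(\beta^{-1}-1)(W-v)$. Hence
$$T^yW\le W+(\beta^{-y}-1)(W-v)\le W+y\beta^{-y}(TW-W).\tag{10}$$
So (8) holds with $c_y=y\beta^{-y}$.

Fix $z\in(1,b)$, and put $\zeta=\rho+(1-\rho)/z\in(1/z,1)$. Then
$$\mathbb Ez^{N_n-n}=\zeta^n\,\mathbb Ez^L.\tag{11}$$
Choose $z_1\in(1,1/\zeta)$ and $\bar\beta\in(1/z_1,1)$. There is a constant $c$ such that $c_x\le cz_1^x\le cz_1^nz^{x-n}$ for all $x\ge n$ and $\beta\ge\bar\beta$. Thus
$$\mathbb E[c_{N_n}1_{N_n\ge n}]\le c\,(z_1\zeta)^n\,\mathbb Ez^L .$$
This is at most one for $n\ge\bar n$, where $\bar n$ depends on neither $\beta$ nor the problem. Lemma 4 and (9) give $T_G^nW_G(\mathbf 1)\le T^nW(\mathbf 1)$. ∎

### A.4 Proof of Theorem 2

$(3)\Rightarrow(2)$. The ratio that defines $h$ is continuous and less than one on $S$. By the expansion (3), its limit superior at $e_i$ is $\max_{j\ne i}\mathrm{KL}_g(i,j)/\mathrm{KL}_f(i,j)<1$. Compactness of the simplex gives $h<1$.

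$(2)\Rightarrow(1)$. This is Theorem 1.

$(1)\Rightarrow(3)$ and (b). Fix $s\in S\cup O$ and a state $i$ with $s_i>0$. Let $X$ and $Y$ be the vectors of likelihood ratios, relative to state $i$, of the mixtures $\sum_t\delta_tf^t$ and $\sum_t\delta_tg^t$. By Blackwell's theorem, the second mixture is a garbling of the first. In state $i$, the garbling couples the two vectors so that $\mathbb E[X|Y]=Y$. With $\psi(x)=\prod_{j\ne i}x_j^{s_j}$,
$$\mathbb E\psi(X)=\phi(H_f(s)),\qquad\mathbb E\psi(Y)=\phi(H_g(s)).$$

In the coordinates $j\ne i$ with $s_j\ne0$, the function $\psi$ is strictly concave if $s\in S$ and strictly convex if $s\in O$. If the two expectations were finite and equal, we would have $X_j=Y_j$ almost surely for such a $j$. Then $\phi(H_f)=\phi(H_g)$ on $[e_i,e_j]$, and the sources would be tied. Therefore $H_f<H_g$ on $S$. Likewise, $H_f(s)>H_g(s)$ for each $s\in O$ with $\phi(H_f(s))<\infty$. So $\phi$ diverges at $H_f(s)$ for every $s$ in the definition of $\beta^*$, which proves (b).

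It remains to compare the divergences. The expansion (3) gives $\mathrm{KL}_f(i,j)\ge\mathrm{KL}_g(i,j)$. Evaluate the transforms at $(1-a)e_i+ae_j$, with $a\in(0,1)$. From $x^a=a(1-a)\int_0^\infty\min(x,y)\,y^{a-2}dy$, we get
$$\frac{\phi(H_g)-\phi(H_f)}{a(1-a)}=\int_0^\infty\big[\mathbb E\min(Y_j,y)-\mathbb E\min(X_j,y)\big]\,y^{a-2}\,dy .$$
The bracket is continuous, nonnegative and not identically zero. By Fatou's lemma, the left side stays bounded away from zero as $a\downarrow0$. On the other hand, convexity of $\phi$ gives
$$\phi(H_g)-\phi(H_f)\le\big(1-\phi(H_g)\big)\,\frac{H_g-H_f}{1-H_g}.$$
If the two divergences were equal, the last fraction would be $O(a)$ by (3), while $1-\phi(H_g)\to0$. This is a contradiction.

(a). Here $q=f$. The existence of an admissible number gives $\beta^*<1$, and every $b\in(1,1/\beta^*)$ is admissible. Choose $1/\beta<z<b<1/\beta^*$. With $c_y=y\beta^{-y}$, there is a constant $c$ such that $c_{x-n+1}\le cz^{x-n}$ for $x\ge n$. By (9)–(11) and the last part of Lemma 4, $f$ is more valuable for $\delta^{n,\beta}$ for all $n\ge\bar n$. Any $\delta$ as in (a) is the mixture
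$$\delta=\sum_{n\ge\bar n}\frac{\delta_n-\beta\delta_{n-1}}{1-\beta}\,\delta^{n,\beta},\qquad\delta_0=0,$$
and the value of a single source is linear in $\delta$. ∎

### A.5 Proof of Theorem 3

$(2)\Rightarrow(1)$ is immediate. For $(1)\Rightarrow(3)$, let $\kappa$ select the control $k$ after every decision, and apply Theorem 2.

$(3)\Rightarrow(2)$. Apply Lemma 3 to each pair $(f_k,g_k)$. This gives $C_k$, $L_k$ and a common $\rho$. We take the $L_k$ independent. All the operators are linear and monotone, and they commute. So $C=\prod_kC_k$ satisfies $g_kC\le C(f_k)_\rho$ on $\mathcal C_0$ for every $k$.

Fix a problem. Put $u_a(p)=\sum_\theta p_\theta u(a,\theta)$, $f_a=\sum_k\kappa(k|a)f_k$ and $T=\max_af_a$. The value of $f$ for $\delta^{n,\beta}$ is $T^nW(\mathbf 1)$, where
$$W=\max_a\big[(1-\beta)u_a+\beta f_aW\big].$$
Define $g_a$, $T'$ and $W'$ similarly for $g$. Averaging over $k$ gives $g_aC\le C(f_a)_\rho$, and hence $T'C\le CT_\rho$. It also gives $CW\ge(1-\beta)u_a+\beta g_aCW$ for all $a$, so $W'\le CW$.

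By Lemma 1(a), there is an integer $d$, independent of the problem, with $f_k\le f_a^d$ on $\mathcal C$ for all $k$ and $a$. Hence $C\le\mathbb E\,T^L$ on $\mathcal C_0$, where $L=d\sum_kL_k$ has $\mathbb Ez^L<\infty$ for some $z>1$. As in (9),
$$T'^nW'\le\mathbb E\,T^{N_n}W .$$

To verify (8), fix $p$ and a decision $a$ with $u_a(p)=v(p)$. Repeating $a$ shows that $W\ge(1-\beta^j)u_a+\beta^jf_a^jW$ for all $j$. Since $T^y\le f_a^{dy}$,
$$T^yW(p)\le W(p)+(\beta^{-dy}-1)(W-v)(p).$$
Moreover, $v\le W\le(1-\beta)v+\beta TW$, so $0\le(\beta^{-1}-1)(W-v)\le TW-W$. Thus (8) holds with $c_y=dy\beta^{-dy}$. We conclude as in A.3, choosing $\bar\beta$ with $\bar\beta^{-d}<z_1$. ∎

### A.6 Proof of Theorem 4(i)

A *loss function* is a nonnegative concave function $\ell$ on $\mathbb R^\Theta_{++}$ that is homogeneous of degree one. Put
$$R_F^n\ell=\min_\sigma\sum_{t=0}^{n-1}E_t^\sigma\ell,\qquad R_F\ell=\sup_nR^n_F\ell .$$
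The total regret in a decision problem is $R_F\ell$ for $\ell(p)=\sum_\theta p_\theta\max_au(a,\theta)-v(p)$.

Every loss function is an increasing limit of such regret functions. Indeed, take the least nonnegative concave function on the simplex that majorizes $\ell$ at the first $k$ points of a dense sequence of interior points. It is polyhedral, vanishes at the vertices, and increases to $\ell$ with $k$. When $r=r(F,G)$ is finite, monotone convergence therefore gives
$$R_F\ell\le r\,R_G\ell\quad\text{for every loss function }\ell.\tag{12}$$
Since $R_Fp^s=1/(1-H_F(s))$ for $s\in S$, we obtain $h\le r$.

By (2), $F\succeq_\beta G$ means that $W_F(\mathbf 1)\ge W_G(\mathbf 1)$ in all problems. Equivalently, $F$ has the lower optimal discounted regret $\min_\sigma\sum_{t\ge0}\beta^tE_t^\sigma\ell$. This quantity lies between $\beta^nR^n_F\ell$ and $R_F\ell$ for all $n$, so it tends to $R_F\ell$ as $\beta\to1$. This proves the last claim of (i).

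Now assume $r<1$. Take $C$, $L$ and $\rho\in(r,1)$ from Lemma 3, and write $T=T_F$. Suppose, for a contradiction, that there are $\beta_k\to1$ and value functions $v_k$ with $W_F(\mathbf 1)<W_G(\mathbf 1)$. We often omit the index $k$. Subtracting a linear function, we assume $v_k\ge0=v_k(\mathbf 1)$.

*Step 1: normalization.* Let $U$ solve $U=(1-\beta)v+\beta T_\rho U$. This is equation (2) at the rate $\alpha=\beta\rho/(1-\beta+\beta\rho)$. We have $v\le U\le W_F$ and, as in A.3, $W_G\le CU$. By (10) at the rate $\alpha$,
$$TU-U=\frac{1-\beta}{\beta\rho}(U-v),\qquad T^yU\le U+y\alpha^{-y}\frac{1-\beta}{\beta\rho}(U-v).\tag{13}$$
As $\alpha_k\to1$, (6) and (13) give $W_G(\mathbf 1)\le(1+c(1-\beta))U(\mathbf 1)$ for large $k$, with $c$ independent of $k$. In particular, $U(\mathbf 1)>0$. We rescale so that $U(\mathbf 1)=1$. Then
$$1\le W_F(\mathbf 1)<W_G(\mathbf 1)\le1+c(1-\beta).\tag{14}$$

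Let $\sigma$ be optimal for $F$ at the rate $\alpha$, and put $\Delta_t=E^\sigma_tv-E^\sigma_{t-1}v\ge0$. Then $\sum_{t\ge1}\alpha^t\Delta_t=1$. Since $\beta/\alpha=1+(1-\beta)(1-\rho)/\rho$,
$$W_F(\mathbf 1)\ge\sum_t\beta^t\Delta_t\ge1+(1-\beta)\frac{1-\rho}\rho\sum_tt\alpha^t\Delta_t .$$
By (14), $\sum_tt\alpha^t\Delta_t\le c'$ for a constant $c'$. As $1-E^\sigma_tv\le\sum_{j>t}\alpha^j\Delta_j$, we get
$$\sum_{t=0}^{n-1}(1-E^\sigma_tv_k)\le c'\quad\text{for all }n.\tag{15}$$

*Step 2: a limit problem.* Let $\lambda_k$ be a linear function supporting $U_k$ at $\mathbf 1$, and put $Z_k=(U_k-\lambda_k)/(1-\beta_k)$. Then $Z_k\ge0=Z_k(\mathbf 1)$. By (13),
$$T^yZ_k(\mathbf 1)\le y\alpha_k^{-y}/(\beta_k\rho).\tag{16}$$
Also, $0\le v_k\le U_k$, and $T^yU_k(\mathbf 1)\le\alpha_k^{-y}$ by (10). By Lemma 1(b), along a subsequence, $v_k\to v$, $Z_k\to Z$ and $U_k\to\lambda$, under a common bound (1). The function $\lambda$ is linear, because $U_k-\lambda_k\to0$, and $\lambda(\mathbf 1)=1$. So $\ell=\lambda-v$ is a loss function with $\ell(\mathbf 1)=1$. Passing to the limit in (13) and (15),
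$$TZ=Z+\ell/\rho,\qquad R_F\ell\le c'.$$

*Step 3: a bound on $Z$.* Since $f\ell\le\ell$ for every source, induction gives $T^yZ\le Z+y\ell/\rho$. Let $\sigma$ now attain $R^n_F\ell$. From $E^\sigma_{t+1}Z\le E^\sigma_tZ+E^\sigma_t\ell/\rho$, we get $E^\sigma_nZ\le R_F\ell/\rho$. Since $E^\sigma_t\ell$ is nonincreasing in $t$, we also get $E^\sigma_n\ell\le R_F\ell/n$. Thus
$$T^yZ(\mathbf 1)\le E^\sigma_nT^yZ\le(1+y/n)R_F\ell/\rho .$$
Letting $n\to\infty$ gives $T^yZ(\mathbf 1)\le R_F\ell/\rho$ for all $y$.

*Step 4: the contradiction.* Fix $n$. We have $T_G^nW_G\le CT_\rho^nU\le\mathbb E\,T^{n+L}U$. Splitting the problem for $G$ at date $n$ and using (14),
$$0<\frac{W_G(\mathbf 1)-1}{1-\beta_k}\le\max_{\sigma'}\sum_{t=0}^{n-1}\beta_k^t\big(E^{\sigma'}_tv_k-1\big)+\beta_k^n\,\mathbb E\,T^{n+L}Z_k(\mathbf 1),$$
where $\sigma'$ samples from $G$. As $k\to\infty$, the first term tends to $-R^n_G\ell$. By (16) and the exponential moment of $L$, dominated convergence applies to the second term. Step 3 gives $R^n_G\ell\le R_F\ell/\rho$ for all $n$. So $1\le R_G\ell<\infty$ and $\rho R_G\ell\le R_F\ell$. Since $\rho>r$, this contradicts (12). ∎

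### A.7 Proof of Theorem 4(ii)

Put $Q_f^\beta=\sum_{t\ge0}\beta^tf^t$, and
$$D_\beta=Q^\beta_f-Q_g^\beta=\beta\,Q_f^\beta Q_g^\beta(f-g).$$
Then $f\succeq_\beta g$ if and only if $D_\beta v\ge0$ for all value functions $v$. For $\beta'\in(\beta,1)$, let $\epsilon=1-\beta/\beta'$. The resolvent identity reads $Q_f^{\beta'}=\big((1-\epsilon)I+\epsilon Q_f^{\beta'}\big)Q_f^\beta$. Hence
$$D_{\beta'}=\frac{\beta'}\beta\big((1-\epsilon)I+\epsilon Q_f^{\beta'}\big)\big((1-\epsilon)I+\epsilon Q_g^{\beta'}\big)D_\beta .$$
If $D_\beta v\ge0$, it follows that
$$D_{\beta'}v\ge(\beta'-\beta)^2\,Q_f^{\beta'}Q_g^{\beta'}D_\beta v\ge0.\tag{17}$$
This proves monotonicity.

In view of (i), it remains to show that $r(f,g)<1$ if the sources are not tied and $f\succeq_\beta g$. By Theorem 2, we can choose $\rho\in(h(f,g),1)$. The source $f_\rho=(1-\rho)I+\rho f$ has $h(f_\rho,g)<1$. Increasing $\beta$ if necessary, Theorem 1 gives $n\ge2$ such that $f_\rho$ is more valuable than $g$ for $\delta^{n,\beta}$. For every value function $v$,
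$$(f^nQ_f^\beta-g^nQ_g^\beta)v\ge\sum_{t\ge n}\beta^{t-n}(f^t-f_\rho^t)v\ge(f^n-f_\rho^n)v\ge(1-\rho)^n(f-I)v .$$
With $\Pi_j=\sum_{i=0}^jf^ig^{j-i}$, direct expansion gives
$$\beta\,(f^nQ_f^\beta-g^nQ_g^\beta)=(\Pi_{n-1}-\beta fg\,\Pi_{n-2})D_\beta .$$
As $D_\beta v\ge0$, we obtain $\Pi_{n-1}D_\beta v\ge\beta(1-\rho)^n(f-I)v$.

Apply $Q_f^1Q_g^1$, which is defined on nonnegative functions. On such functions, $Q_f^1Q_g^1\Pi_{n-1}\le nQ_f^1Q_g^1$. Since $f$ identifies the state, $Q^1_f(f-I)v$ is the regret function $\ell$ of the problem. Thus
$$n\,Q_f^1Q_g^1D_\beta v(\mathbf 1)\ge\beta(1-\rho)^nR_g\ell .$$
Finally, $D_{\beta'}v(\mathbf 1)\to R_g\ell-R_f\ell$ as $\beta'\uparrow1$. Monotone convergence in (17) gives
$$R_g\ell-R_f\ell\ge\frac{\beta(1-\beta)^2(1-\rho)^n}{n}\,R_g\ell .$$
The constant does not depend on the problem, so $r(f,g)<1$. ∎
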